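# Sharp Complexity Analyses for Trust-Region Methods without Bounded Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region algorithm of Curtis, Lubberts, and Robinson ties the radius to the gradient norm. If the Hessians at the iterates are bounded, it needs $O(\epsilon^{-2})$ iterations with any step that is at least as good as the Cauchy point. Its worst-case complexity is determined here when the objective is only assumed to be bounded below with a Lipschitz Hessian. The answer depends on the subproblem solver. It is of order $\epsilon^{-2}$ for exact steps, $\epsilon^{-5/2}$ (up to a logarithm, in high dimension) for Steihaug–Toint steps with a fixed tolerance, and $\epsilon^{-3}$ for Cauchy points. For Steihaug–Toint steps with zero tolerance it is $\exp(\Theta(1/\epsilon))$. Second-order counterparts are also proved. With a traditional radius update, even exact steps can fail to drive the gradient to zero.

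## 1 Introduction

We consider the trust region algorithm of Curtis, Lubberts, and Robinson [3] for the problem
$$\min_{x\in\mathbb R^n} f(x).$$
Its analysis in [3] assumes both that the Hessian is Lipschitz continuous and that it is bounded over the iterates. The fixed-radius method with which it is compared in [3] needs only the first assumption, as does cubic regularization [10]. We ask what the complexity of the algorithm becomes when the second assumption is removed.

### 1.1 Contributions

With bounded Hessians, every entry of the following table is $O(\epsilon^{-2})$ by [3]. Without them, we prove the stated upper bounds in Section 2 and the matching lower bounds in Section 3. The symbol $\tilde\Theta$ hides logarithmic factors in the upper bound.

| Step | First-order update | Second-order update |
|---|---|---|
| Exact | $\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ |
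| Steihaug–Toint, tolerance $\theta\in[\epsilon^{1/4},\frac12]$ | $\tilde\Theta(\min\{\sqrt n\,\theta^{-1}\epsilon^{-2},\ \theta^{-2}\epsilon^{-5/2}\})$ | the same |
| Cauchy point | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-10/3})$ |
| Any step allowed in [3], or Steihaug–Toint with $\theta=0$ | $\exp(\Theta(1/\epsilon))$ | the same |

In particular, a solver that always reduces the model at least as much as the Cauchy point can be exponentially slower than it. In Section 3.4, we show that with a traditional radius update and exact steps the gradients can stay bounded away from zero.

The closest earlier results concern growing Hessian *approximations*. Powell [11] proved convergence under linear growth. Leconte and Orban [9] obtained complexity $\epsilon^{-2/(1-p)}$ under growth of order $p<1$, and Diouane, Habiboullah, and Orban [5] obtained a bound exponential in $\epsilon^{-2}$ under linear growth. In those works the growth rate is a hypothesis. Here the Hessians are exact, and their growth is a consequence of the steps taken. The generalized smoothness used in [4] bounds the Hessian in terms of the gradient norm, which excludes the situation studied here. Sirotenko [13] assumes bounded Hessians for the basic trust region method in the nonconvex case and expects that this can be relaxed.

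Our examples follow the practice of Cartis, Gould, and Toint [1] of prescribing derivatives at the iterates and then interpolating. Other borrowed ideas are credited where they are used.

### 1.2 Notation and Assumption about the Problem

We write $g=\nabla f$ and $H=\nabla^2f$, and use a subscript $k$ for values at the iterate $x_k$. The smallest eigenvalue of $H_k$ is $\lambda_k$. Norms are Euclidean norms or the induced operator norms, and $(t)_+=\max\{t,0\}$. The accuracy satisfies $\epsilon\in(0,\frac12]$.

**Assumption 1.1.** The function $f$ is twice continuously differentiable, $H$ is Lipschitz continuous with constant $L$, and $f\ge f_{\inf}$. The number $B$ satisfies $\max\{L,\ f_0-f_{\inf},\ \|H_0\|\}\le B$.

The letters $C$ and $c$ denote positive constants that may change from line to line. In Section 2 they depend only on $B$ and on the parameters $(\gamma_c,\eta,\underline\gamma,\bar\gamma)$ of the algorithm. They never depend on $n$, $\epsilon$, or $\theta$.

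## 2 A Trust Region Algorithm with Unbounded Hessians

We recall the algorithm in Section 2.1 and collect the basic estimates in Section 2.2. These give first-order bounds in Section 2.3 and second-order bounds in Section 2.4.

### 2.1 The Algorithm and Its Steps

The model is $m_k(s)=f_k+g_k^Ts+\frac12s^TH_ks$. One of the following two rules from [3] is used throughout a run.

**Update 1.** Set $\delta_k=\gamma_k\|g_k\|$.

**Update 2.** Set $\delta_k=\gamma_k|\lambda_k|$ if $\lambda_k<0$ and $|\lambda_k|^3>\|g_k\|^2$. Otherwise set $\delta_k=\gamma_k\|g_k\|$.

Let $\mathcal K_H$ contain the iterations in which the radius is set from $\lambda_k$, and let $\mathcal K_g$ contain the rest. The Cauchy point $s_k^c$ minimizes $m_k$ subject to $\|s\|\le\delta_k$ along a ray. The ray is generated by $-g_k$ if $k\in\mathcal K_g$, and by a unit eigenvector $u_k$ for $\lambda_k$ with $g_k^Tu_k\le0$ if $k\in\mathcal K_H$. A step $s_k$ is *admissible* if $\|s_k\|\le\delta_k$ and $m_k(s_k)\le m_k(s_k^c)$.

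> **Algorithm 1** [3]. Choose $x_0$, $\gamma_c,\eta\in(0,1)$, $0<\underline\gamma\le\bar\gamma$, and $\gamma_0\in[\underline\gamma,\bar\gamma]$. For $k=0,1,2,\dots$:
> 1. Set $\delta_k$ and compute an admissible step $s_k$.
> 2. Set $D_k=m_k(0)-m_k(s_k)$ and $\rho_k=(f_k-f(x_k+s_k))/D_k$.
> 3. If $\rho_k\ge\eta$ (a *successful* iteration), set $x_{k+1}=x_k+s_k$ and choose any $\gamma_{k+1}\in[\underline\gamma,\bar\gamma]$. Otherwise set $x_{k+1}=x_k$ and $\gamma_{k+1}=\gamma_c\gamma_k$.

Under Update 1, let $K_\epsilon$ be the first $k$ with $\|g_k\|\le\epsilon$. Under Update 2, let it be the first $k$ with both $\|g_k\|\le\epsilon$ and $\lambda_k\ge-\epsilon^{2/3}$.

Besides the Cauchy point, we consider two standard kinds of admissible steps.

*Exact and Lanczos steps.* Let $s_k$ globally minimize $m_k$ over the trust region intersected with a subspace containing $s_k^c$, and let $\xi_k\ge0$ be the multiplier. The optimality conditions [2, Corollary 7.2.2] give $D_k\ge\frac12\xi_k\|s_k\|^2$ and $\xi_k(\delta_k-\|s_k\|)=0$, so $\xi_k\|s_k\|\le2D_k/\delta_k$. Consequently
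$$\|g_k+H_ks_k\|\le\tfrac12\|g_k\|+2D_k/\delta_k \tag{2.1}$$
whenever $\|g_k+(H_k+\xi_kI)s_k\|\le\frac12\|g_k\|$. This covers the Lanczos method of [7] with relative tolerance at most $\frac12$. It also covers *exact* steps, for which the subspace is $\mathbb R^n$ and the term $\frac12\|g_k\|$ can be dropped.

*Steihaug–Toint steps* [14, 15] *with tolerance $\theta\in[0,\frac12]$.* For $k\in\mathcal K_g$, start from $y_0=0$ and $r_0=-p_0=g_k$. For $i=0,1,\dots$, let $\alpha_i$ minimize $m_k(y_i+\alpha p_i)$ over $\alpha\ge0$ subject to $\|y_i+\alpha p_i\|\le\delta_k$, and set
$$y_{i+1}=y_i+\alpha_ip_i,\qquad r_{i+1}=g_k+H_ky_{i+1},\qquad p_{i+1}=-r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}\,p_i .$$
Return $s_k=y_{i+1}$ as soon as $\|y_{i+1}\|=\delta_k$ or $\|r_{i+1}\|\le\theta\|g_k\|$. All inner iterations but the last are ordinary conjugate gradient (CG) iterations with positive curvature. For $k\in\mathcal K_H$, any admissible step may be used.

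### 2.2 Key Results Needed for the Upper Bounds

Assumption 1.1 gives the Taylor estimates
$$|f(x_k+s)-m_k(s)|\le\tfrac16L\|s\|^3,\qquad \|g(x_k+s)-g_k-H_ks\|\le\tfrac12L\|s\|^2. \tag{2.2}$$
The first of these implies that
$$D_k\le C\|s_k\|^3\quad\text{if iteration $k$ is unsuccessful.} \tag{2.3}$$
In place of a uniform bound on the Hessians, we use the nondecreasing sequence
$$\kappa_k:=1+\|H_0\|+L\sum_{i<k}\|x_{i+1}-x_i\|\ \ge\ 1+\|H_k\|.$$

We first bound $\gamma_k$ and the model decrease in terms of $\kappa_k$.

**Lemma 2.1.** *For $k<K_\epsilon$, one has $\|g_k\|\le C\sqrt{\kappa_k}$ and*
$$\gamma_k\ge c\,(1+\kappa_k\|g_k\|)^{-1/2},\qquad D_k\ge c\|g_k\|^2/\kappa_k\qquad\text{if }k\in\mathcal K_g, \tag{2.4}$$
$$\gamma_k\ge c,\qquad D_k\ge c|\lambda_k|^3\qquad\text{if }k\in\mathcal K_H. \tag{2.5}$$

*Proof.* If $g_k\neq0$, taking $s=-\kappa_k^{-1/2}g_k/\|g_k\|$ in (2.2) gives $f_{\inf}\le f_0-\kappa_k^{-1/2}\|g_k\|+\frac12+\frac16L$. This proves the first claim.

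For every $k$, either $\gamma_k\ge\underline\gamma$, or iteration $k-1$ was unsuccessful at the same point and $\gamma_k=\gamma_c\gamma_{k-1}$. It therefore suffices to prove the bounds on $\gamma_k$ for unsuccessful iterations.

For $k\in\mathcal K_g$, the Cauchy decrease [2, Theorem 6.3.1] gives
$$D_k\ge\tfrac12\|g_k\|^2\min\{1/\kappa_k,\gamma_k\}\ge c\gamma_k\|g_k\|^2/\kappa_k .$$
If $k$ is unsuccessful, comparison with (2.3) gives $\gamma_k^2\kappa_k\|g_k\|\ge c$, which proves the first part of (2.4). It follows that $\gamma_k\ge c\kappa_k^{-3/4}\ge c/\kappa_k$, and the first inequality in the display then gives the second part.

For $k\in\mathcal K_H$, the Cauchy point is $\delta_ku_k$, so $D_k\ge\frac12\gamma_k^2|\lambda_k|^3$. Comparison with (2.3) gives (2.5). ∎

By Lemma 2.1, every run of unsuccessful iterations before $K_\epsilon$ is finite. To bound $K_\epsilon$, it is thus enough to bound every finite $K\le K_\epsilon$ for which iteration $K-1$ is successful. Fix such a $K$, and let $\mathcal S$ be the set of successful $k<K$. For $k\in\mathcal S$, let $\nu_k$ be the number of iterations spent at the point $x_k$. Since $\gamma_k\le\bar\gamma\gamma_c^{\nu_k-1}$ and $f_k-f_{k+1}\ge\eta D_k$,
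$$K=\sum_{k\in\mathcal S}\nu_k,\qquad \nu_k\le C\log(2+1/\gamma_k),\qquad \sum_{k\in\mathcal S}D_k\le C. \tag{2.6}$$
For $k<K$, we have $\|g_k\|>\epsilon$ if $k\in\mathcal K_g$, and $|\lambda_k|>\epsilon^{2/3}$ if $k\in\mathcal K_H$.

The growth of $\kappa_k$ is governed by how far a solver can move for a given model decrease. The next result bounds this distance. Its proof limits the number of CG iterations by the decrease that each must produce, an idea also used in [6, Lemma 7.4].

**Lemma 2.2.** *Let $k<K$ and $k\in\mathcal K_g$. If $s_k=s_k^c$, then $\|g_k\|\|s_k\|\le2D_k$. If $s_k$ is a Steihaug–Toint step with $\theta>0$, then*
$$\|g_k\|\|s_k\|\le C\min\{\sqrt n/\theta,\ \theta^{-4/3}\kappa_k^{1/3}\}\,D_k .$$

*Proof.* We drop the index $k$, and let $j$ be the number of inner iterations. Since $r_i^Tp_i=-\|r_i\|^2$ and $\alpha_ip_i^THp_i\le\|r_i\|^2$,
$$D\ge\tfrac12\sum_{i<j}\alpha_i\|r_i\|^2. \tag{2.7}$$
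The Cauchy point is $y_1$, so this settles both the Cauchy point and the case $j=1$.

Let $j\ge2$. The residuals $r_0,\dots,r_{j-1}$ are orthogonal, so $j\le n$, and their norms exceed $\theta\|g\|$. From $p_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$ we get $\|p_i\|\le\sqrt j\,\|r_i\|^2/(\theta\|g\|)$ for $i<j$. With (2.7), this gives
$$\theta\|g\|\|s\|\le2\sqrt j\,D, \tag{2.8}$$
which proves the bound involving $n$.

For $i\le j-2$, conjugacy of the directions gives $p_i^THp_i\le r_i^THr_i$, so $\alpha_i=\|r_i\|^2/p_i^THp_i\ge1/\kappa$. Then (2.7) yields $j\le2(j-1)\le4\kappa D/(\theta\|g\|)^2$. Substitution into (2.8) gives $\theta^4\|g\|^4\|s\|^2\le16\kappa D^3$. Since $\|s\|\le\bar\gamma\|g\|$, we conclude that $(\|g\|\|s\|)^3\le16\bar\gamma\theta^{-4}\kappa D^3$. ∎

Such an inequality also controls the unsuccessful iterations.

**Lemma 2.3.** *Suppose that $\|g_k\|\|s_k\|\le CD_k/\epsilon$ for all $k<K$ in $\mathcal K_g$. Then $\delta_k\ge c\epsilon$ and $\nu_k\le C\|g_k\|/\epsilon$ for all $k\in\mathcal S\cap\mathcal K_g$.*

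*Proof.* For unsuccessful $k\in\mathcal K_g$, (2.3) gives $\epsilon\|g_k\|\le C\|s_k\|^2\le C\gamma_k^2\|g_k\|^2$. As in Lemma 2.1, it follows that $\gamma_k\ge c(\epsilon/\|g_k\|)^{1/2}$ for all $k<K$ in $\mathcal K_g$. Both claims follow from this, $\|g_k\|>\epsilon$, and (2.6). ∎

### 2.3 First-Order Complexity for Each Kind of Step

In this section Update 1 is used, so $\mathcal K_H$ is empty. We begin with what admissibility alone guarantees.

**Theorem 2.4.** *With any admissible steps, $K_\epsilon\le\exp(C/\epsilon)$.*

*Proof.* For $k\in\mathcal S$, (2.4) gives
$$\kappa_{k+1}-\kappa_k\le L\bar\gamma\|g_k\|\le C\|g_k\|^2/\epsilon\le C\kappa_kD_k/\epsilon .$$
By (2.6), $\kappa_K\le\exp(C/\epsilon)$. Lemma 2.1 and (2.6) also give $|\mathcal S|\le C\kappa_K\epsilon^{-2}$ and $\nu_k\le C\log(2+\kappa_K)$. ∎

Cauchy points cannot travel far enough to make the Hessian exponentially large.

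**Theorem 2.5.** *With Cauchy points, $K_\epsilon\le C\epsilon^{-3}$.*

*Proof.* By Lemma 2.2, $\|s_k\|\le2D_k/\epsilon$, so $\kappa_K\le C/\epsilon$. By Lemma 2.3 and (2.4), $\nu_k\le C\|g_k\|^2\epsilon^{-2}\le C\kappa_K\epsilon^{-2}D_k$. Summing over $\mathcal S$ gives $K\le C\kappa_K\epsilon^{-2}$. ∎

For exact and Lanczos steps, the order obtained in [3] survives.

**Theorem 2.6.** *With admissible steps that satisfy (2.1), $K_\epsilon\le C\epsilon^{-2}$.*

*Proof.* By (2.4), $1/\delta_k\le C(\epsilon^{-1}+\kappa_k)$ and $\|s_k\|^2\le C\kappa_kD_k$. Hence (2.1) and (2.2) give
$$\|g_{k+1}\|\le\tfrac12\|g_k\|+C(\epsilon^{-1}+\kappa_k)D_k\qquad(k\in\mathcal S). \tag{2.9}$$
Write $\mathcal S=\{k_0<k_1<\cdots\}$ and $G_i=\epsilon^{-1}+\sum_{l\le i}\|g_{k_l}\|$. Then $\kappa_{k_l+1}\le CG_l$, $g_{k_{l+1}}=g_{k_l+1}$, and $\|g_{k_0}\|=\|g_0\|\le C$. Summing (2.9) over $k_0,\dots,k_{i-1}$ and absorbing the terms with factor $\frac12$ gives
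$$G_i\le C/\epsilon+C\sum_{l<i}D_{k_l}G_l .$$
The discrete Gronwall inequality and (2.6) imply $G_i\le C/\epsilon$. Thus $\kappa_K\le C/\epsilon$ and $\sum_{k\in\mathcal S}\|g_k\|\le C/\epsilon$. Finally, (2.4) and (2.6) give $\nu_k\le C\log(2+\kappa_K\|g_k\|)\le C\|g_k\|/\epsilon$, and we sum over $\mathcal S$. ∎

For Steihaug–Toint steps, define
$$W:=\min\{\sqrt n\,\theta^{-1},\ \theta^{-2}\epsilon^{-1/2}\}.$$

**Theorem 2.7.** *With Steihaug–Toint steps and $\epsilon^{1/4}\le\theta\le\frac12$, one has $K_\epsilon\le CW\epsilon^{-2}\log(1/\epsilon)$.*

*Proof.* Lemma 2.2 and (2.6) give $\kappa_K\le C\theta^{-4/3}\kappa_K^{1/3}/\epsilon$. Therefore $\kappa_K\le C\theta^{-2}\epsilon^{-3/2}\le C\epsilon^{-2}$. Substituting into Lemma 2.2 gives $\|g_k\|\|s_k\|\le CWD_k$. Since $W\le1/\epsilon$, Lemma 2.3 applies.

Call $k\in\mathcal S$ *long* if $\|s_k\|=\delta_k$ or $L\|s_k\|^2>\frac12\|g_k\|$, and *short* otherwise.

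*Case 1: $k$ is long.* Then $\|s_k\|\ge c\epsilon$, so
$$\nu_k\le C\|g_k\|\|s_k\|\epsilon^{-2}\le CW\epsilon^{-2}D_k .$$
The sum of $\nu_k$ over all long $k$ is thus at most $CW\epsilon^{-2}$.

*Case 2: $k$ is short.* The inner iteration stopped inside the trust region, so a larger radius would have produced the same step. Hence $\nu_k=1$. The residual test and (2.2) give $\|g_{k+1}\|\le\frac34\|g_k\|$. By Lemma 2.1, $\epsilon<\|g_k\|\le C/\epsilon$, so at most $C\log(1/\epsilon)$ consecutive elements of $\mathcal S$ are short.

The two cases together prove the bound. ∎

### 2.4 Second-Order Complexity for Each Kind of Step

Under Update 2, the iterations in $\mathcal K_H$ provide another way to reach large Hessians. This changes the exponent only for Cauchy points.

**Theorem 2.8.** *Under Update 2, the bounds of Theorems 2.4 and 2.7 remain valid. With Cauchy points, $K_\epsilon\le C\epsilon^{-10/3}$. With exact steps, $K_\epsilon\le C\epsilon^{-2}\log^2(1/\epsilon)$.*

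*Proof.* For $k\in\mathcal S\cap\mathcal K_H$, (2.5) and $|\lambda_k|>\epsilon^{2/3}$ give $\nu_k\le C$, $D_k\ge c\epsilon^2$, and $\|s_k\|\le C\epsilon^{-4/3}D_k$. So $\mathcal K_H$ contributes at most $C\epsilon^{-2}$ iterations, and it adds at most $C\epsilon^{-4/3}$ to $\kappa_K$.

We now apply the earlier proofs to $\mathcal S\cap\mathcal K_g$.

- In Theorem 2.4, we get $\kappa_K\le C\epsilon^{-4/3}\exp(C/\epsilon)$, which suffices.
- In Theorem 2.5, we get $\kappa_K\le C\epsilon^{-4/3}$, and so $K\le C\epsilon^{-10/3}$.
- In Theorem 2.7, we get $\kappa_K\le C\epsilon^{-4/3}+C\theta^{-4/3}\kappa_K^{1/3}/\epsilon$. This gives the same bound on $\kappa_K$ as before, and the number of runs of short iterations is still at most $CW\epsilon^{-2}$.

For exact steps and $k\in\mathcal S$, we have $\|g_{k+1}\|\le2D_k/\delta_k+\frac12L\delta_k^2$. If $\nu_k=1$, then $\delta_k\ge c\epsilon$. If $\nu_k>1$, then $D_k\le D_{k-1}\le C\delta_k^3$ by (2.3). Also, $\delta_k^2\le CD_k/\epsilon$ for $k\in\mathcal K_H$. Hence, for some constant $C_1$,
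$$\|g_{k+1}\|\le C_1\big(D_k/\epsilon+\|g_k\|^2\big)\qquad(k\in\mathcal S), \tag{2.10}$$
where the last term can be omitted if $k\in\mathcal K_H$.

By (2.4), this implies (2.9). The Gronwall argument, with $\epsilon^{-4/3}$ replacing $\epsilon^{-1}$ in $G_i$, gives $\kappa_K+\sum_{k\in\mathcal S}\|g_k\|\le C\epsilon^{-4/3}$. So at most $C\epsilon^{-2}$ indices in $\mathcal S$ satisfy any of $k\in\mathcal K_H$, $\|g_k\|\ge1/(4C_1)$, or $D_k\ge\epsilon^2/(4C_1)$. For all other indices, (2.10) gives $\|g_{k+1}\|\le\frac12\|g_k\|$, so they occur in runs of length at most $C\log(1/\epsilon)$. Lastly, $\nu_k\le C\log(1/\epsilon)$ by Lemma 2.1 and (2.6). ∎

## 3 Examples Attaining the Bounds

Fix the parameters of Algorithm 1 and any rule that selects $\gamma_k$ from the information seen up to iteration $k$. In Sections 3.1–3.3, an *example* is a pair $(f,x_0)$ satisfying Assumption 1.1 with a $B$ that depends only on the parameters $(\gamma_c,\eta,\underline\gamma,\bar\gamma)$. In particular, the initial Hessian is always of moderate size.

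### 3.1 Key Result Needed for the Lower Bounds

Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and $e=(1,0)$. We use an extension result of Whitney type [16] for points near the $t$-axis. We prove it because we need constants that are independent of $n$ and a function that is bounded below.

**Lemma 3.1.** *Let $M\ge1$ and $1\le K\le\infty$. Let data $(x_k,f_k,g_k,H_k)$, with $x_k=(t_k,z_k)$ and $H_k$ symmetric, be given for all integers $0\le k\le K$. For $k<K$, put $s_k=x_{k+1}-x_k$ and $\tau_k=t_{k+1}-t_k$. Suppose that the following hold wherever the quantities are defined:*

(a) *$0<\tau_k\le M$ and $\max\{\|z_k\|,\|z_{k+1}\|\}\le M\tau_k$, with $t_k\to\infty$ if $K=\infty$;*

(b) *$f_{k+1}=m_k(s_k)$, $\ \|g_{k+1}-g_k-H_ks_k\|\le M\tau_k^2$, and $\|H_{k+1}-H_k\|\le M\tau_k$;*

(c) *$f_k\ge f_0-M$, $\ \|g_k\|\le M$, and $H_k\succeq-MI$.*

*Then some $f$ has value $f_k$, gradient $g_k$, and Hessian $H_k$ at every $x_k$, and satisfies Assumption 1.1 with $L$ and $f_0-f_{\inf}$ bounded in terms of $M$ alone.*

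*Proof.* In this proof, $C$ depends only on $M$. Let $P_k(x)=m_k(x-x_k)$ and $Q_k=P_{k+1}-P_k$. Fix a smooth function $\phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. With $\bar t_k=\frac12(t_k+t_{k+1})$ and $d_k=d_k(x)=(\tau_k^2+\|z\|^2)^{1/2}$, set
$$\phi_k(x)=\phi\Big(\frac{5M(t-\bar t_k)}{d_k}\Big),\qquad F=P_0+\sum_{k<K}\phi_kQ_k .$$
The sum is locally finite by (a). Call $k$ *active* at $x$ if $|t-\bar t_k|\le d_k/(5M)$. If $k$ is not active, then $\phi_k$ is constant near $x$.

*Interpolation.* For all $k$ and $l$, condition (a) gives $|t_l-\bar t_k|\ge\max\{\tau_k/2,\ \|z_l\|/(2M)\}$. Thus $d_k(x_l)\le4M|t_l-\bar t_k|$, and no index is active at $x_l$. Near $x_l$ we have $\phi_k=1$ for $k<l$ and $\phi_k=0$ for $k\ge l$, so $F=P_l$ there.

*Third derivative.* Only active indices contribute to $\nabla^3F(x)$. If $k$ is active, then $\|x-x_{k+1}\|\le Cd_k$. Expanding $Q_k$ about $x_{k+1}$ and using (b) gives $\|\nabla^iQ_k(x)\|\le C\tau_kd_k^{2-i}$ for $i=0,1,2$. For $i\le3$, we have $\|\nabla^i(1/d_k)\|\le Cd_k^{-1-i}$ independently of $n$, so the chain rule gives $\|\nabla^i\phi_k(x)\|\le Cd_k^{-i}$. Therefore
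$$\|\nabla^3F(x)\|\le C\sum_{k\text{ active}}\tau_k/d_k .$$
An active index with $\tau_k>\|z\|$ has $t\in(t_k,t_{k+1})$, so there is at most one. An active index with $\tau_k\le\|z\|$ has $[t_k,t_{k+1}]\subset[t-\|z\|,t+\|z\|]$. These indices together contribute at most $2$ to the sum, since $d_k\ge\|z\|$. Hence $\|\nabla^3F\|\le C$.

*Lower bound.* Let $w_1=(t_0-t)_+$, $w_2=(t-t_K)_+$, and $w_3=(\|z\|-M^2)_+$, with $w_2=0$ if $K=\infty$. If $t_l$ is nearest to $t$, then $\|x-x_l\|\le C+w_1+w_2+w_3$. Taylor's theorem at $x_l$ and (c) give
$$F(x)\ge f_0-C_1(1+w_1^3+w_2^3+w_3^3),$$
with $C_1$ depending only on $M$. Each $w_i^3$ vanishes to second order at every $x_l$, and its Hessian has an absolute Lipschitz constant. So $f=F+C_1(w_1^3+w_2^3+w_3^3)$ has the required properties. ∎

In each application we prescribe $g_k$ and $H_k$ and start from $x_0=0$ and $f_0=0$. We let $s_k$ be the step that the algorithm computes from these data, and set $x_{k+1}=x_k+s_k$ and $f_{k+1}=f_k-D_k$. If (a)–(c) hold, then Algorithm 1 applied to the resulting $f$ generates exactly these iterates, with $\rho_k=1$ and $\gamma_k\in[\underline\gamma,\bar\gamma]$.

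For instance, take $g_k=-2\epsilon e$, $H_k=0$, and $K=\lceil\epsilon^{-2}\rceil$. The only admissible step is $\delta_ke$, and (a)–(c) are immediate. This gives the familiar lower bound $K_\epsilon\ge\epsilon^{-2}$ for every solver and either update.

### 3.2 Examples for Cauchy Points

The first example below zigzags down a valley whose walls grow steeper. The second travels along the valley by negative curvature steps and only then begins to zigzag.

**Theorem 3.2.** *With Cauchy points, there are examples in $\mathbb R^2$ with $K_\epsilon\ge c\epsilon^{-3}$ under Update 1, and with $K_\epsilon\ge c\epsilon^{-10/3}$ under Update 2.*

*Proof.* Let $a=2\epsilon$. In both examples $\|g_k\|\ge a>\epsilon$.

*Case 1: Update 1.* Let $K=\lceil a^{-3}\rceil$ and
$$g_k=(-a,(-1)^ka),\qquad H_k=\operatorname{diag}(0,h_k),\qquad h_k=\big(4\underline\gamma^{-2}+a\lfloor k/2\rfloor\big)^{1/2}.$$
Since $2/h_k\le\underline\gamma$, the Cauchy point is $s_k=-2g_k/h_k$. Hence $\tau_k=2a/h_k$, $g_k+H_ks_k=g_{k+1}$, and $D_k=2a^2/h_k$.

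We have $z_k=0$ for even $k$, and $|z_k|=\tau_{k-1}=\tau_k$ for odd $k$. Moreover, $0\le h_{k+1}-h_k\le a/(2h_k)\le\tau_k$ and $\sum_{k<K}D_k\le C+Ca^{3/2}\sqrt K\le C$. So Lemma 3.1 applies.

*Case 2: Update 2.* Let $\mu=2a^{2/3}$, $K_1=\lceil a^{-2}\rceil$, and $h_k=2/\underline\gamma+k\mu$. For $k<K_1$, set
$$g_k=(-\sigma_k,a),\qquad H_k=\operatorname{diag}(-\mu,h_k),\qquad \sigma_k=\max\{a^{4/3},\ a-(K_1-k)a^{4/3}\}.$$
Since $\mu^3=8a^2>\|g_k\|^2$, we have $k\in\mathcal K_H$ and $s_k=\gamma_k\mu e$. For $K_1\le k\le K:=K_1+\lceil h_{K_1}/a^2\rceil$, set
$$g_k=(-a,(-1)^{k-K_1}a),\qquad H_k=\operatorname{diag}(0,h_{K_1}).$$

For $k<K_1$, we have $z_{k+1}=0$, $\|g_{k+1}-g_k-H_ks_k\|\le C\mu^2$, and $\|H_{k+1}-H_k\|\le\mu$. So (a) and (b) hold for these $k$. Also, $D_k\le C(\sigma_k\mu+\mu^3)$, and $\sigma_k>a^{4/3}$ for at most $a^{-1/3}$ indices. Thus $\sum_{k<K_1}D_k\le C$.

From $K_1$ on, the steps zigzag as in Case 1, with $D_k=2a^2/h_{K_1}$ and total decrease at most $C$. Lemma 3.1 applies, and $K\ge h_{K_1}/a^2\ge a^{-10/3}$. ∎

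### 3.3 Examples for Steihaug–Toint Steps

We first construct a model on which the step is long, decreases the model very little, and leaves the gradient norm unchanged. As in classical lower bounds for Krylov methods, the matrix is tridiagonal.

Let $j\ge2$ and $\beta\in(0,1]$. In $\mathbb R^{j+1}$, with coordinates $y^{(0)},\dots,y^{(j)}$ and coordinate vectors $b_0,\dots,b_j$, define the symmetric matrix $T$ by
$$y^TTy=h\Big[(y^{(0)}-\beta y^{(1)})^2+\sum_{i=1}^{j-2}(y^{(i)}-y^{(i+1)})^2+(\beta y^{(j-1)}-y^{(j)})^2\Big],$$
where
$$h=h(j,\beta):=4\underline\gamma^{-1}\sqrt{j+1}\,(2/\beta+j\beta).$$
Then $0\preceq T\preceq4hI$, and the kernel of $T$ is spanned by $v=(\beta,1,\dots,1,\beta)$.

**Lemma 3.3.** *Let $\theta<\beta$ and $a>0$. For the model with gradient $g=-ab_0$, Hessian $T$, and radius $\delta\in[\underline\gamma a,\bar\gamma a]$, the Steihaug–Toint step $s$ and its model decrease $D$ satisfy*
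$$g+Ts=-ab_j,\qquad \tfrac34\delta\le v^Ts/\|v\|\le\|s\|=\delta,\qquad D\le Ca^2\beta/\sqrt j .$$
*The same holds with $b_0$ and $b_j$ interchanged.*

*Proof.* For $1\le i\le j$, the $i$th Krylov space is $V_i=\operatorname{span}\{b_0,\dots,b_{i-1}\}$, on which $T$ is positive definite. The residual $r_i$ of unconstrained CG lies in $V_i^\perp\cap\operatorname{span}\{b_0,\dots,b_i\}$, so it is a multiple of $b_i$. Since $v^Tr_i=v^Tg=-a\beta$, we get $r_i=-a\beta b_i$ for $0<i<j$, and $r_j=-ab_j$. None of these passes the residual test.

The $j$th CG iterate $y$ solves $Ty=a(b_0-b_j)$ with $y^{(j)}=0$. That is,
$$y^{(0)}-\beta y^{(1)}=\beta y^{(j-1)}=a/h,\qquad y^{(i)}-y^{(i+1)}=a\beta/h\quad(1\le i\le j-2).$$
Hence, for all $i$,
$$0\le y^{(i)}\le v^{(i)}\,\frac ah\Big(\frac2\beta+j\beta\Big)\le\frac{v^{(i)}\delta}{4\sqrt{j+1}},$$
and so $\|y\|\le\delta/4$. The norms of CG iterates increase [14, Theorem 2.1], so the first $j$ inner iterations are not truncated.

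The next direction $p_j$ is conjugate to $V_j$. Thus $Tp_j$ is orthogonal to both $V_j$ and $v$, which forces $Tp_j=0$. Since $p_j$ is a descent direction, it is a positive multiple of $v$, and the method follows it to the boundary. Therefore $s=y+\sigma v/\|v\|$ and $g+Ts=r_j$.

From $v^Ty\ge0$ and $\|y\|\le\delta/4$ we get $\frac34\delta\le\sigma\le v^Ts/\|v\|\le\delta$. Finally,
$$D\le-g^Ts=a\big(y^{(0)}+\sigma\beta/\|v\|\big)\le Ca\beta\delta/\sqrt j .$$
The last claim follows because reversing the coordinates leaves $T$ unchanged. ∎

We now join such models in stages. While the algorithm works on one matrix, the next and larger one is built up in coordinates that the inner iteration does not reach.

**Lemma 3.4.** *Let $n\ge2J+1$. For $q=0,1,\dots$ (finitely or infinitely many), let integers $2\le j_q\le J$ and $N_q\ge1$, and reals $\beta_q\in(\theta,1]$ and $\ell_q\ge h_q:=h(j_q,\beta_q)$, be given. Suppose that $(j_0,\beta_0)=(2,1)$, that $j_{q+1}/j_q$ and $\beta_q/\beta_{q+1}$ lie in $[1,2]$, and that*
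$$\sum_q\frac{\beta_q}{\sqrt{j_q}}\Big(1+\frac{\ell_q}{N_q}\Big)\le C, \tag{3.1}$$
*with $C$ depending only on the parameters. Then there is an example on which Algorithm 1, with Steihaug–Toint steps and either update, passes through stages $q=0,1,\dots$. Stage $q$ has at least $N_q\ell_q$ iterations, begins with $\|g_k\|=1$, and has $\|g_k\|\ge1/N_q$ throughout.*

*Proof.* Choose $J$-dimensional subspaces $Z_0$ and $Z_1$ that are orthogonal to each other and to $e$. Embed $\mathbb R^{j_q+1}$ isometrically as a subspace $E_q$ of $\mathbb Re\oplus Z_{q\bmod2}$, sending $v/\|v\|$ to $e$. Let $T_q$ act on $E_q$ as the matrix $T$ for $(j_q,\beta_q)$, and as zero on $E_q^\perp$. Put $T_q=0$ if there is no stage $q$. The range of $T_q$ lies in $Z_{q\bmod2}$, so $T_{q\pm1}$ vanishes on $E_q$. Also, $h_{q\pm1}\le3h_q$, so $\|T_{q\pm1}\|\le12h_q$.

Stage $q$ consists of pairs of iterations. In a pair of *amplitude* $a$, the two gradients are the images in $E_q$ of $-ab_0$ and $-ab_{j_q}$. The amplitudes of successive pairs are
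$$1,\ \tfrac12,\ \dots,\ \tfrac1{N_q},\quad \underbrace{\tfrac1{N_q},\ \dots,\ \tfrac1{N_q}}_{\lceil N_q\ell_q\rceil\text{ pairs}},\quad \tfrac1{N_q},\ \dots,\ \tfrac12,\ 1 .$$
The Hessians are
$$H_k=T_q+(1-\zeta_k)T_{q-1}+\zeta_kT_{q+1}.$$
Here $\zeta_k=0$ in the first part of the stage, $\zeta_k$ rises to $1$ in equal increments in the middle part, and $\zeta_k=1$ in the last part. Since $H_k\succeq0$, the two updates coincide. Since $H_k=T_q$ on $E_q$, Lemma 3.3 describes every step. In particular, $\frac34\underline\gamma a\le\frac34\|s_k\|\le\tau_k\le\bar\gamma$.

It remains to check the conditions of Lemma 3.1.

(a) The sum of the two steps in a pair lies in $E_q$ and is annihilated by $T_q$, so it is a multiple of $e$. Thus $z=0$ before and after every pair, and $\max\{\|z_k\|,\|z_{k+1}\|\}\le\|s_k\|\le\frac43\tau_k$. Every stage advances $t$ by at least $\frac34\underline\gamma$.

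(b) The vector $g_{k+1}-g_k-H_ks_k$ vanishes within a pair. After a pair of amplitude $a$, its norm is at most $2a^2\le C\tau_k^2$. This includes a change of stage, where $a=1$. The Hessian is unchanged at a change of stage. It varies only at amplitude $1/N_q$, and then by at most $24h_q/(N_q\ell_q)\le C\tau_k$ per iteration.

(c) By Lemma 3.3, the total decrease in stage $q$ is at most $C$ times the $q$th term of (3.1). Also, $\|g_k\|\le1$ and $H_k\succeq0$.

Finally, $\|H_0\|\le4h(2,1)\le C$. ∎

When $\ell_q=h_q$, the $q$th term of (3.1) is at most
$$\frac{\beta_q}{\sqrt{j_q}}+C\,\frac{1+j_q\beta_q^2}{N_q}. \tag{3.2}$$
In the next two proofs $N=\lceil1/\epsilon\rceil-1$, so that $\epsilon<1/N\le2\epsilon$.

Our first choice of stages shows that Theorem 2.4 is sharp. It also shows that the conclusion $g_k\to0$ of [3] needs the bound on the Hessians.

**Theorem 3.5.** *With Steihaug–Toint steps, $\theta=0$, and either update, there is an example in $\mathbb R^5$ with $K_\epsilon\ge c\,2^{1/\epsilon}$. There is also an example in $\mathbb R^5$ with $\|g_k\|=1$ for infinitely many $k$.*

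*Proof.* Take $J=j_q=2$, $\beta_q=2^{-q}$, and $\ell_q=h_q$. Then (3.2) is at most $2^{-q}+C/N_q$.

For the first claim, use stages $q=0,\dots,N$ with $N_q=N$. Then (3.1) holds, and the last stage has at least $h_N\ge c\,2^N$ iterations. For the second claim, use infinitely many stages with $N_q=2^q$. ∎

Our second choice matches Theorem 2.7 in all of $\epsilon$, $\theta$, and $n$, apart from the logarithm.

**Theorem 3.6.** *Let $n\ge5$ and $\epsilon^{1/4}\le\theta\le\frac12$. With Steihaug–Toint steps and either update, there is an example in $\mathbb R^n$ with $K_\epsilon\ge cW\epsilon^{-2}$.*

*Proof.* Take $N_q=N$ and
$$J=\min\{\lfloor(n-1)/2\rfloor,\lceil N\theta^{-2}\rceil\},\qquad j_q=\min\{2^{q+1},J\},\qquad \beta_q=\max\{2^{-q},2\theta\}.$$
Let the last stage $\bar q$ be the first with $(j_q,\beta_q)=(J,2\theta)$, so that $\bar q\le C\log N$. Set $\ell_q=h_q$ for $q<\bar q$, and $\ell_{\bar q}=h_{\bar q}+N\sqrt J/\theta$.

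For $q<\bar q$, either $\beta_q=2^{-q}$, or else $\beta_q=2\theta$ and $j_q=2^{q+1}<J$. Hence $\beta_q/\sqrt{j_q}\le2^{-q/2}$ and
$$\sum_{q<\bar q}j_q\beta_q^2\le4+8\theta^2J\le CN .$$
By (3.2), these stages contribute at most $C$ to (3.1). The last stage contributes at most $C+C(1+\theta^2J)/N\le C$.

So Lemma 3.4 applies, and the last stage has at least $N^2\sqrt J/\theta\ge cW\epsilon^{-2}$ iterations. ∎

### 3.4 An Example for a Traditional Radius Update

In [3], Update 1 is compared with the traditional rule
$$\delta_{k+1}=\max\{\gamma_e\|s_k\|,\delta_k\}\quad\text{after a successful iteration.} \tag{3.3}$$
Jiang, Marumo, Jiang, and Takeda [8, Lemma 4.4] show that such rules can be made to follow arbitrarily long finite chains of Newton steps. When the curvature is allowed to grow, the chain can be infinite on a single function.

**Theorem 3.7.** *For any $\gamma_e>1$, $\delta_0>0$, and $\eta\in(0,1)$, there is a pair $(f,x_0)$ in $\mathbb R^2$ satisfying Assumption 1.1 for which exact steps with (3.3) give $\inf_k\|g_k\|>0$.*

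*Proof.* Choose $0<\tau<\min\{\frac12,\ \gamma_e-1,\ \delta_0/2\}$ and put $\mu=1+\tau$. For $t>0$, define
$$p(t,z)=\frac{A_1}t-A_2z+tz^2,\qquad A_1=1+\frac{2\tau^2}{\mu(1-2\tau)},\qquad A_2=2+\frac{2\tau^2}\mu .$$
At $x_0=(1,1)$, the gradient is $(1-A_1,\,2-A_2)$ and the Hessian is $\begin{pmatrix}2A_1&2\\2&2\end{pmatrix}\succ0$. Substitution shows that the Newton step is $s_0=(\tau,-\tau/\mu)$, which leads to $(\mu,1/\mu)$. The actual and predicted decreases are, respectively,
$$\frac{4\tau^4}{\mu^2(1-2\tau)}\qquad\text{and}\qquad\frac{3\tau^4}{\mu^2(1-2\tau)} .$$

Now $p(\mu t,z/\mu)=p(t,z)/\mu$, and Newton's method is affine invariant. So at $x_k=(\mu^k,\mu^{-k})$ the Hessian is positive definite, the Newton step $s_k$ leads to $x_{k+1}$, and $\rho_k=\frac43$. We have $\|s_0\|\le\delta_0$ and $\|s_{k+1}\|\le\mu\|s_k\|\le\delta_{k+1}$. Thus every Newton step is the exact trust region step and is accepted. However, $\partial_zp(x_k)=-2\tau^2/\mu$ for every $k$.

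To extend $p$ to the plane, let $\psi(t)=1/t$ for $t\ge1$ and $\psi(t)=t^2-3t+3$ for $t<1$, and set
$$f(t,z)=A_1\psi(t)-A_2z+tz^2+(1-t)_+^3+(|z|-1)_+^3 .$$
This function has a Lipschitz Hessian and agrees with $p$ to second order at every $x_k$. It is bounded below because $\psi>0$ and, by Young's inequality, $tz^2\ge-\frac13(1-t)_+^3-\frac23|z|^3$. ∎

In this example $\delta_k/\|g_k\|\to\infty$, so the requirement of Update 1 that is eventually violated is the upper safeguard $\bar\gamma$. The example does not apply to rules that cap the radius.

## 4 Conclusion

With bounded Hessians, the Cauchy decrease condition gives the same complexity bound for every subproblem solver. Without them, the distance that a solver travels per unit of model decrease also matters, because this distance limits how large the Hessian can become.

As a result, greater model decrease need not mean better complexity. Passing from the Cauchy point to Steihaug–Toint steps with a fixed tolerance lowers the dimension-free exponent from $3$ to $5/2$. Tightening the tolerance then costs a factor $\theta^{-2}$, and setting it to zero makes the complexity exponential. Continuing the Lanczos process along the boundary until (2.1) holds restores the exponent $2$. Theorem 3.7 shows that this last guarantee depends on the radius rule of [3].

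The logarithmic factors in Theorems 2.7 and 2.8 are not matched by our examples, and tolerances $0<\theta<\epsilon^{1/4}$ are covered only by Theorem 2.4. We have not optimized the dependence on $B$, which is exponential in the proof of Theorem 2.6.
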